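# A short proof of negative curvature at overlap singularities in multi-layer neural-network learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two hidden nodes with equal incoming weights form an overlap singularity of a multilayer perceptron. Mizutani and Dreyfus proved that the Hessian of the squared error is *indefinite* at every such point where a certain weighted sum $e$ of the residuals is non-zero. We prove this theorem by differentiating one scalar identity twice. Along an explicit family of straight lines, the curvature is an affine function of the family's parameter with slope $2e$, so it takes both signs. The proof needs no table of Hessian entries, no change of basis, and no eigenvalue argument. The same method gives their companion theorems, and it applies to any hidden layer and any smooth loss.

## 1 Introduction

Take a $J$-$I$-$H$-1 multilayer perceptron (MLP) with a linear output and a twice continuously differentiable node function $\phi$. On input $\mathbf{x}$ it computes

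$$f(\boldsymbol\theta;\mathbf{x})=p_0+\sum_{l=1}^{H}p_l\,\phi(\mathbf{z}_+^T\mathbf{v}_l),\qquad z_i=\phi(\mathbf{x}_+^T\mathbf{w}_i)\quad(i=1,\dots,I). \tag{1}$$

The subscript "+" adjoins a zeroth entry equal to 1, so the zeroth entry $v_{0,l}$ of $\mathbf{v}_l$ is the threshold of node $l$. The $n$-vector $\boldsymbol\theta$ collects all the weights. For $m\ge1$ data $(\mathbf{x}_d;t_d)$, the residuals and the error are

$$r_d=f(\boldsymbol\theta;\mathbf{x}_d)-t_d,\qquad E(\boldsymbol\theta)=\frac12\sum_{d=1}^m r_d^2. \tag{2}$$

An *overlap singularity* is a point where $\mathbf{v}_j=\mathbf{v}_k$ for two distinct nodes $j$ and $k$. At such a point, output weight can be passed from one node to the other without changing $f$. Fukumizu & Amari [2] used this freedom to construct lines of stationary points. Mizutani & Dreyfus [1] treated overlap points that need not be stationary, and their main result is Theorem 1 below. Their proof computes a $4\times4$ block of $\nabla^2E$ and transforms it by an orthogonal matrix. It then finds the eigenvalues of a $2\times2$ sub-block and applies Cauchy's interlace theorem.

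Later work on duplicated nodes has concentrated on stationary points. Closest to our subject are Fukumizu et al. (Sec. 3.2 of [3]), who reparameterize the network to expose a zero diagonal block of the Hessian beside a non-zero off-diagonal block. Petzka & Sminchisescu [4] compute the corresponding Hessian for deep networks. Liu et al. [5] and Ding et al. [6] study directly how the loss changes when the duplicates are pulled apart.

The shortest route to Theorem 1 that we can assemble from the literature replaces the last two steps of [1] with a standard criterion: a symmetric matrix is indefinite if a zero diagonal entry has a non-zero entry in its row (see [7]). That route still needs the Hessian entries, and a change of basis to produce the zero. We avoid both by cancelling the two equal node outputs *before* differentiating. The weight transfer we use is that of [2], and our last step, that a non-constant affine function takes both signs, is the usual reason for the criterion. Our contribution is the shorter derivation through Eq. (5).

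## 2 Negative curvature along a straight line

### 2.1 The $4\times4$ Hessian block $\mathbf{H}$

Fix $\boldsymbol\theta$ with $\mathbf{v}_j=\mathbf{v}_k\equiv\mathbf{v}$, and let $u_d\equiv\mathbf{z}_{+d}^T\mathbf{v}$ be the net input common to both nodes on datum $d$. In the notation of [1], put

$$e\equiv\sum_{d=1}^m r_d\,\phi'(u_d),\qquad C\equiv\sum_{d=1}^m\phi'(u_d)^2,\qquad D\equiv\sum_{d=1}^m r_d\,\phi''(u_d). \tag{3}$$

Let $\mathbf{H}$ be the principal block of $\nabla^2E$ for the weights $[p_j,p_k,v_{0,j},v_{0,k}]$. We identify a direction $\mathbf{q}$ in these four weights with the $n$-vector obtained by padding it with zeros. Writing $r_d(\eta)$ for the residual at $\boldsymbol\theta+\eta\mathbf{q}$, the *curvature* along $\mathbf{q}$ is

$$\mathbf{q}^T\mathbf{H}\mathbf{q}=\mathbf{q}^T\nabla^2E\,\mathbf{q}=\frac{\mathrm{d}^2}{\mathrm{d}\eta^2}E(\boldsymbol\theta+\eta\mathbf{q})\Big|_{\eta=0}=\sum_{d=1}^m\left\{r_d'(0)^2+r_d\,r_d''(0)\right\}. \tag{4}$$

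A symmetric matrix is *indefinite* when its quadratic form takes both signs.

### 2.2 Case 1: $\mathbf{v}_j=\mathbf{v}_k$, with $p_j$ and $p_k$ arbitrary

**Theorem 1** (Mizutani & Dreyfus [1]): *If $e\neq0$, then both $\mathbf{H}$ and $\nabla^2E$ are indefinite.*

**Proof:** For real $s$, move along $\mathbf{q}=[s,-s,1,0]^T$. The two nodes contribute $(p_j+s\eta)\phi(u_d+\eta)+(p_k-s\eta)\phi(u_d)$ to the output, so

$$r_d(\eta)=r_d+(p_j+s\eta)\{\phi(u_d+\eta)-\phi(u_d)\}. \tag{5}$$

Hence $r_d'(0)=p_j\phi'(u_d)$ and $r_d''(0)=p_j\phi''(u_d)+2s\phi'(u_d)$, and the curvature (4) equals

$$p_j^2C+p_jD+2es. \tag{6}$$

Since $e\ne0$, this takes both signs as $s$ varies. □

**Remarks:** The proof covers $p_j\ne p_k$ and $p_j=p_k$ together, allows zero output weights, and does not assume stationarity. It also supplies a direction of negative curvature: the choice $s=-(1+p_j^2C+p_jD)/(2e)$ gives $\mathbf{q}^T\nabla^2E\,\mathbf{q}=-1$. By continuity, the Hessian remains indefinite in a neighborhood of $\boldsymbol\theta$.

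This completes the main theorem. The rest of the paper treats the companion results and an extension.

### 2.3 Case 2: $\mathbf{v}_j=\mathbf{v}_k$, with $p_j=p_k\equiv p$

For equal output weights, [1] also identifies two eigenvalues. With derivatives taken in the four chosen weights, write $\mathbf{H}=\mathbf{J}^T\mathbf{J}+\mathbf{S}$, where $\mathbf{J}$ has rows $\nabla r_d^T$ and $\mathbf{S}\equiv\sum_d r_d\nabla^2r_d$. Our $pD$ is the quantity called $d$ in [1].

**Theorem 2** ([1]): *If $e\ne0$, then the numbers $\frac12\bigl(pD\pm\sqrt{p^2D^2+4e^2}\bigr)$ have opposite signs and are eigenvalues of both $\mathbf{H}$ and $\mathbf{S}$.*

**Proof:** These numbers are the roots of $\lambda^2=pD\lambda+e^2$, and their product is $-e^2<0$. For either root, let $\mathbf{q}=[e,-e,\lambda,-\lambda]^T\neq\mathbf{0}$. At $\boldsymbol\theta+\eta\mathbf{q}$,

$$\nabla r_d=\bigl[\phi(u_d+\lambda\eta),\ \phi(u_d-\lambda\eta),\ (p+e\eta)\phi'(u_d+\lambda\eta),\ (p-e\eta)\phi'(u_d-\lambda\eta)\bigr]^T .$$

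At $\eta=0$ this vector is orthogonal to $\mathbf{q}$, so $\mathbf{J}\mathbf{q}=\mathbf{0}$. Differentiating it at $\eta=0$, multiplying by $r_d$, and summing over $d$ gives

$$\mathbf{H}\mathbf{q}=\mathbf{S}\mathbf{q}=[e\lambda,\ -e\lambda,\ e^2+pD\lambda,\ -e^2-pD\lambda]^T=\lambda\mathbf{q}.\qquad\square$$

The remaining theorems of [1] concern stationary points and the redistribution of output weight.

**Theorem 3** ([1]): *If $\nabla E=\mathbf{0}$, $p=0$, and $e\ne0$, then $\boldsymbol\theta$ is a saddle point.*

**Theorem 4** ([1]): *If $\nabla E=\mathbf{0}$ and $pD<0$, then $\boldsymbol\theta$ is a saddle point.*

**Theorem 5** (cf. [1]): *Suppose $pD\ne0$, and choose $\zeta$ with $pD\,\zeta(1-\zeta)<0$. Resetting $p_j=2\zeta p$ and $p_k=2(1-\zeta)p$ leaves $E$ unchanged and makes $\nabla^2E$ indefinite. It also makes $\mathbf{H}$ indefinite, provided that $\phi(u_d)\neq0$ for some $d$.*

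**Proof of Theorems 3–5:** A stationary point with an indefinite Hessian is a saddle, so Theorem 1 gives Theorem 3.

The reset in Theorem 5 changes no residual, so it preserves $E$ and $D$. Following [2, 5], pull the nodes apart along $\mathbf{q}=[0,0,1-\zeta,-\zeta]^T$. Then

$$r_d'(0)=\{p_j(1-\zeta)-p_k\zeta\}\phi'(u_d)=0,$$

$$r_d''(0)=\{p_j(1-\zeta)^2+p_k\zeta^2\}\phi''(u_d)=2p\,\zeta(1-\zeta)\phi''(u_d).$$

The curvature (4) is therefore $2pD\,\zeta(1-\zeta)<0$. The curvature along the $p_0$-axis is $m>0$, and along the $p_j$-axis it is $\sum_d\phi(u_d)^2$. This proves Theorem 5, and the choice $\zeta=\frac12$ gives Theorem 4. □

**Example 1:** Take $H=2$, $\phi=\exp$, $\mathbf{v}=\mathbf{0}$, $p_0=0$, and $p=2$, with the five targets $1,3,2,3,1$ of data set 1 in [1]. The residuals are $3,1,2,1,3$, so $e=D=10$ and $C=5$. The diagonal entries of $\mathbf{H}$ are $5,5,40,40$, all positive. Nevertheless, Eq. (6) gives the curvature $40+20s$, which is negative for $s<-2$. Theorem 2 gives the eigenvalues $10\pm10\sqrt2$.

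**Example 2:** The proviso on $\mathbf{H}$ in Theorem 5 is not stated in [1]. It always holds for logistic and exponential nodes, but it cannot be dropped for general $\phi$, even under the further hypotheses $\nabla E=\mathbf{0}$, $e=0$, and $C>0$ made there.

Take $H=2$, $\phi(u)=u(u^2-1)^2$, and $p=8$. Choose three data with net inputs $-1,0,1$ and residuals $1,0,-1$. Then $\sum_d r_d=0$, and $\phi(u_d)=r_d\phi'(u_d)=0$ for every $d$. Hence $\nabla E=\mathbf{0}$ and $e=0$, while $C=1$ and $D=-16$. For every $\zeta$ we have $p_j+p_k=16$, so Eq. (4) gives

$$\mathbf{q}^T\mathbf{H}\mathbf{q}=(p_jq_3+p_kq_4)^2-16(p_jq_3^2+p_kq_4^2)=-p_jp_k(q_3-q_4)^2 .$$

No choice of $\zeta$ makes this form take both signs.

## 3 The deeper and multiple-output networks found in the literature

The proof of Theorem 1 carries over to networks of the kind studied in [3, 4], and to the sigmoidal-output networks in Sec. 3 of [1]. Let nodes $j$ and $k$ lie in any one hidden layer. Give them common inputs $\mathbf{z}_{+d}$, equal incoming weights $\mathbf{v}$, and arbitrary outgoing weight vectors $\mathbf{p}_j$ and $\mathbf{p}_k$.

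Let $\mathbf{y}_d$ be the vector of net inputs to the next layer on datum $d$. With all later weights fixed, suppose that $E=L(\mathbf{y})$, where $\mathbf{y}=(\mathbf{y}_1,\dots,\mathbf{y}_m)$, and that $E$ and $L$ are twice continuously differentiable. The role of $e$ is now played by the matrix

$$\mathbf{F}\equiv\sum_{d=1}^m\phi'(u_d)\,\mathbf{g}_d\,\mathbf{z}_{+d}^T,\qquad\text{where }\mathbf{g}_d\equiv\nabla_{\mathbf{y}_d}L. \tag{7}$$

In the setting of Sec. 2, $\mathbf{F}$ is a row vector whose zeroth entry is $e$. This matrix appears in [3]. At the stationary points considered there, the following count can also be deduced from their block form of the Hessian.

**Theorem 6:** *At any overlap point, stationary or not, $\nabla^2E$ has at least $\operatorname{rank}\mathbf{F}$ positive eigenvalues and at least $\operatorname{rank}\mathbf{F}$ negative eigenvalues.*

**Proof:** For $\mathbf{b}$ in the row space of $\mathbf{F}$, let the direction $\mathbf{q}_s(\mathbf{b})$ have components $s\mathbf{F}\mathbf{b}$, $-s\mathbf{F}\mathbf{b}$, and $\mathbf{b}$ in the weights $\mathbf{p}_j$, $\mathbf{p}_k$, and $\mathbf{v}_j$, respectively, and zeros elsewhere. Eq. (5) becomes

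$$\mathbf{y}_d(\eta)=\mathbf{y}_d+(\mathbf{p}_j+s\eta\,\mathbf{F}\mathbf{b})\{\phi(u_d+\eta\,\mathbf{z}_{+d}^T\mathbf{b})-\phi(u_d)\}.$$

Thus $\mathbf{y}_d'(0)$ does not involve $s$, and $\mathbf{y}_d''(0)$ involves it only through the term $2s\,\phi'(u_d)(\mathbf{z}_{+d}^T\mathbf{b})\mathbf{F}\mathbf{b}$. By the chain rule, the curvature is

$$\mathbf{y}'(0)^T\nabla^2L\,\mathbf{y}'(0)+\sum_{d=1}^m\mathbf{g}_d^T\mathbf{y}_d''(0)=\kappa(\mathbf{b})+2s\|\mathbf{F}\mathbf{b}\|^2, \tag{8}$$

where $\kappa$ is a quadratic form independent of $s$.

On the row space, $\|\mathbf{F}\mathbf{b}\|^2$ is positive definite. For large $|s|$, the form (8) is therefore definite with the sign of $s$. The map $\mathbf{b}\mapsto\mathbf{q}_s(\mathbf{b})$ is linear and injective, so $\nabla^2E$ is negative definite on a subspace of dimension $\operatorname{rank}\mathbf{F}$. That subspace meets the span of the eigenvectors with non-negative eigenvalues only at $\mathbf{0}$, so there are at least $\operatorname{rank}\mathbf{F}$ negative eigenvalues. Reversing the sign of $s$ gives the positive count. □

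## 4 Summary

The indefiniteness theorem of Mizutani and Dreyfus follows at full strength from the identity (5). If one of two coincident nodes is shifted while output weight is passed to it at rate $s$, the first derivatives of the residuals do not depend on $s$, and the curvature changes by exactly $2es$. Both signs therefore occur whenever $e\ne0$. The argument gives explicit directions of negative curvature, and it works at any depth, for any number of outputs, and for any smooth loss.

## References

[1] Mizutani, E. & Dreyfus, S. An analysis on negative curvature induced by singularity in multi-layer neural-network learning. *Advances in Neural Information Processing Systems*, 23, 2010.

[2] Fukumizu, K. & Amari, S.-I. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13(3):317–327, 2000.

[3] Fukumizu, K., Yamaguchi, S., Mototake, Y. & Tanaka, M. Semi-flat minima and saddle points by embedding neural networks to overparameterization. arXiv:1906.04868, 2019.

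[4] Petzka, H. & Sminchisescu, C. Non-attracting regions of local minima in deep and wide neural networks. arXiv:1812.06486, 2018.

[5] Liu, Q., Wu, L. & Wang, D. Splitting steepest descent for growing neural architectures. arXiv:1910.02366, 2019.

[6] Ding, T., Li, D. & Sun, R. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.

[7] Higham, N.J. What is a symmetric indefinite matrix? https://nhigham.com/2022/10/25/what-is-a-symmetric-indefinite-matrix, 2022.
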